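\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Discounting the Past Less and Less}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The past-discounted payoff of Dohmen and Trivedi scores a play of a finite stochastic game by the limit inferior of sums in which old weights fade by a fixed factor $\gamma$.
We let this factor change with time: the normalized sum at round $n$ uses a factor $\gamma_n$, where $\gamma_n$ increases to $1$ and the memory span $h_n=1/(1-\gamma_n)$ is $o(n)$.
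Is the value of this game the limit of the normalized values for fixed $\gamma$?
We prove that it is so on all concurrent arenas exactly when $\liminf h_n/\log\log n=0$, and on all turn-based arenas exactly when $\liminf h_n/\log n=0$.
Beyond the first threshold, concurrent games have a second limit value.
On an arena with $N$ states other than sinks, all schedules with $h_n/\log\log n\to\infty$ and $\liminf h_n/(\log n)^{1/N}=0$ give the same value.
For every $N$, neither condition can be weakened.
Our main examples are variants of the Big Match whose values we compute for every schedule.
\end{abstract}

\section{Introduction}

A \emph{reputation} depends on how far back people remember, and that span need not be constant.
A newcomer may be judged on the last few weeks and a veteran on the last few years.
If the span grows slowly enough, one expects the judgment to resemble that of an evaluator with a long but fixed memory.
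We ask how slow is slow enough, and what happens when the growth is a little faster.

Dohmen and Trivedi~\cite{DT} model a fixed memory in zero-sum stochastic games between players Min and Max.
For a factor $\gamma\in[0,1)$, they score a weight sequence $x=\seq{x_n}_{n\ge0}$ by
\begin{equation*}
P_\gamma(x)=\liminf_{n\to\infty}P^n_\gamma(x),
\qquad P^n_\gamma(x)=\sum_{k=0}^n\gamma^{n-k}x_k .
\tag{Past-Discounted Payoff}
\end{equation*}
They also prove a Tauberian theorem for the Abel and Ces\`aro means of the sums $P^n_\gamma$.
That theorem sends a future-discount factor to $1$ and keeps $\gamma$ fixed.

\paragraph{Lengthening the Memory.}
There are two ways to send $\gamma$ itself to $1$.
One is to solve the game for each $\gamma$ and take the limit of $(1-\gamma)\Val(P_\gamma)$.
The other is to let the factor grow during the play, along a schedule $\Gamma=\seq{\gamma_n}_{n\ge0}$:
\begin{equation*}
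P_\Gamma(x)=\liminf_{n\to\infty}\,(1-\gamma_n)P^n_{\gamma_n}(x).
\tag{Scheduled Past-Discounted Payoff}
\end{equation*}
At round $n$ the evaluator now remembers about $h_n=1/(1-\gamma_n)$ rounds.
We assume throughout that this \emph{span} is nondecreasing, unbounded and $o(n)$.

\paragraph{A Fair Coin (Example).}
Let the weights be independent fair bits.
Arbitrarily long runs of zeros occur, so $P_\gamma=0$ almost surely for each $\gamma$.
The runs that occur before round $n$ have length $O(\log n)$, so an evaluator with a much longer span overlooks them.
The two limits therefore part at the scale $\log n$, which is familiar from the Erd\H{o}s--R\'enyi law~\cite{ER}.

\paragraph{A Calling Game (Example).}
Simultaneous moves produce much smaller scales.
Suppose that in each round Min shows a bit while Max waits or calls.
\begin{center}
\begin{tabular}{c|cc}
 & Min shows $0$ & Min shows $1$\\ \hline
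Max waits & weight $0$ & weight $1$\\
Max calls & weight $1$ forever & weight $0$
\end{tabular}
\end{center}
The value is $0$ for every fixed $\gamma$.
We show that under a schedule it equals
\[
\liminf_{n\to\infty}\gamma_n^{\,\log_2\log n},
\]
so it rises from $0$ to $1$ as the span crosses the scale $\log\log n$.
In a variant with $N\ge2$ states besides the winning one, wrong calls push Max towards a penalty box.
The exponent then becomes $(N!\log_2 n)^{1/N}$.

\medskip\noindent
\textbf{Contributions.}
Our main results show that these examples are extremal among finite arenas.
\begin{description}
\item[Short Spans.]
The limit $V_1=\lim_{\gamma\uparrow1}(1-\gamma)\Val(P_\gamma)$ exists, and $\Val(P_\Gamma)=V_1$ whenever $\liminf h_n/\log\log n=0$.
On turn-based arenas it suffices that $\liminf h_n/\log n=0$ (Theorem~\ref{thm:short}).
\item[Intermediate Spans.]
Every arena has a second limit value $V_2\ge V_1$.
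If $N$ of its states are not sinks, then $\Val(P_\Gamma)=V_2$ whenever $h_n/\log\log n\to\infty$ and $\liminf h_n/(\log n)^{1/N}=0$ (Theorem~\ref{thm:mid}).
Thus $\log\log n$ is the only scale below $(\log n)^{1/N}$ at which the value can change.
\item[Critical Spans.]
We solve the calling games for every schedule (Theorem~\ref{thm:call}).
Together with the coin, they show that each condition above is necessary for its conclusion to hold on all arenas of the given class (Corollary~\ref{cor:sharp}).
\end{description}
None of these results assumes ergodicity or rational data.

\section{Preliminaries}

A \emph{stochastic game arena} (SGA) has a finite set $S$ of states and, at each state, a finite nonempty set of actions for each player.
When Min plays $a$ and Max plays $b$ at $s$, Min pays the weight $w(s,a,b)$ and the next state is $s'$ with probability $p(s'\mid s,a,b)$.
The players move simultaneously, may randomize, and observe all earlier states and actions.
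The arena is \emph{turn-based} if at each state some player has only one action.

A \emph{transition} from $s$ is a tuple $e=(s,a,b,s')$ with $p(s'\mid s,a,b)>0$.
We write $w(e)$ for its weight, $e^+$ for its target $s'$, and $E_s$ for the set of transitions from $s$.
A state is a \emph{sink} if all its transitions return to it and have the same weight.
Along a play, $s_n$ and $w_n$ denote the state and the weight of round $n\ge0$.

Increasing affine changes of the weights do not affect our results, so we take all weights in $[0,1]$.
Vectors are compared coordinatewise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to each coordinate.
Logarithms are natural unless a base is shown.

We use two determinacy theorems.

\begin{theorem}[Borel Payoffs \cite{Martin,MS}]\label{thm:borel}
For every bounded Borel payoff $f$ on an SGA and every initial state $s$, the quantities $\sup_\chi\inf_\nu\E^{\nu,\chi}_s(f)$ and $\inf_\nu\sup_\chi\E^{\nu,\chi}_s(f)$ are equal.
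Here $\nu$ and $\chi$ range over the strategies of Min and Max.
\end{theorem}

We denote this number by $\Val(f,s)$, and the vector of these numbers by $\Val(f)$.

\begin{theorem}[Mean Payoff \cite{LL,EM}]\label{thm:mp}
In a finite deterministic turn-based mean-payoff game, each player has a positional strategy that is optimal from every position.
\end{theorem}

For $y\in\R^{E_s}$, let $\val_s(y)$ be the value of the matrix game with entries $\sum_{s'}p(s'\mid s,a,b)\,y_{(s,a,b,s')}$.
By the Tarski--Seidenberg theorem, $\val_s$ is semialgebraic.
We also use that a positive nondecreasing semialgebraic function of $\delta\in(0,\frac12]$ is at least $\delta^M$ for some integer $M\ge1$.
See~\cite{BCR} for both facts.

A vector $u\in[0,1]^S$ is \emph{harmonic} if $u(s)=\val_s\big((u(e^+))_e\big)$ for every $s$, and $u$ equals the weight at every sink.

\section{Scheduled Past-Discounted Games}

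\begin{definition}
A \emph{schedule} is a nondecreasing sequence $\Gamma=\seq{\gamma_n}_{n\ge0}$ in $[0,1)$ whose span $h_n=1/(1-\gamma_n)$ satisfies $h_n\to\infty$ and $h_n/n\to0$.
A \emph{scheduled past-discounted game} is an SGA with the payoff $P_\Gamma$.
\end{definition}

\subsection{Properties of the Scheduled Payoff}

The \emph{deficit} of a sequence $x\in[0,1]^\omega$ at round $n$, relative to a target $t$, is
\[
d_n(t)=\max_{0\le m\le n+1}\ \sum_{k=m}^n(t-x_k).
\]
The scheduled payoff is governed by the size of the deficit compared with the span.

\begin{lemma}\label{lem:deficit}
Let $t\in(0,1]$.
\begin{enumerate}
\item[(a)] For all $\gamma$ and $n$, we have $(1-\gamma)P^n_\gamma(x)\ge t\big(\gamma^{\lceil d_n(t)/t\rceil}-\gamma^{n+1}\big)$.
In particular, if $\limsup d_n(t)/h_n\le c<\infty$, then $P_\Gamma(x)\ge t\exp(-c/t)$.
\item[(b)] If $t<P_\Gamma(x)$, then $d_n(t)\le h_n$ for all large $n$.
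This also holds when $\Gamma$ is a constant sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:deficit}.
\end{proof}

The two limit values are what Max can secure with bounded deficits and with deficits of order $\log\log n$.

\begin{definition}
Let $g_1(n)=1$ and $g_2(n)=\log\log(n+16)$.
For $i\in\{1,2\}$ and $c>0$, put
\[
Q_{i,c}(x)=\sup\Big\{t\in[0,1]:\limsup_{n\to\infty}\frac{d_n(t)}{g_i(n)}\le c\Big\},
\qquad
V_i=\lim_{c\to\infty}\Val(Q_{i,c}).
\]
\end{definition}

The limits exist because $Q_{i,c}$ is nondecreasing in $c$, and $V_1\le V_2$ because $g_1\le g_2$.

\begin{proposition}\label{prop:V}
\leavevmode
\begin{enumerate}
\item The payoffs $Q_{i,c}$ are prefix-independent, and the vectors $V_i$ are harmonic.
\item $V_1=\lim_{\gamma\uparrow1}(1-\gamma)\Val(P_\gamma)$.
\item If $h_n/g_i(n)\to\infty$, then $\Val(P_\Gamma)\ge V_i$.
\end{enumerate}
\end{proposition}
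\begin{proof}
(1) Let $d'$ be the deficit of $x$ with its first term deleted.
Then $d'_n(t)\le d_{n+1}(t)$, and for $t'<t\le1$,
\[
d_{n+1}(t')\le\max\{d'_n(t),\ 1+d'_n(t)-(t-t')(n+1)\}.
\]
The right side equals $d'_n(t)$ for large $n$.
Since $g_i(n+1)/g_i(n)\to1$, prefix-independence follows.
Conditioning on the first round now shows that $\Val(Q_{i,c})$ satisfies the equation defining harmonic vectors.
At a sink it equals the weight.
Both properties pass to the limit.

(2) Lemma~\ref{lem:deficit} and the inequality $t\gamma^{c/t+2}\ge t-(c+2)(1-\gamma)$ give
\[
Q_{1,c}-(c+2)(1-\gamma)\ \le\ (1-\gamma)P_\gamma\ \le\ Q_{1,1/(1-\gamma)}.
\]
Take values, let $\gamma\uparrow1$, and then let $c\to\infty$.

(3) By Lemma~\ref{lem:deficit}(a), $P_\Gamma\ge Q_{i,c}$ for every $c$.
\end{proof}

\subsection{Shields and Raids}

Fix a harmonic vector $u$.
Consider one round played for $u$ from a state $s$, in which Min receives a bonus $\varphi_e$ if the transition $e$ occurs.
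The bonus is worth
\[
B_s(\varphi)=u(s)-\val_s\big((u(e^+)-\varphi_e)_e\big)
\]
to Min.
The function $B_s$ is semialgebraic and nondecreasing, with $B_s(0)=0$ and $B_s(\varphi+c)=B_s(\varphi)+c$ for scalars $c$.
Hence $\min\varphi\le B_s(\varphi)\le\max\varphi$.

A \emph{stake} is a function $\varphi$ from finite plays to $[0,1]$, and $\varphi_n$ is its value after $n$ rounds.
We write $B(\varphi_{n+1})$ for $B_{s_n}$ applied to the vector of possible values of $\varphi_{n+1}$.
A player \emph{follows} a stake by playing optimally in the corresponding matrix game in each round.
If Max does so, the conditional expectation of $u(s_{n+1})-\varphi_{n+1}$ is at least $u(s_n)-B(\varphi_{n+1})$.
If Min does so, it is at most that number.

The first kind of stake allows Max to improve on $u$.

\begin{definition}
A \emph{$g$-shield} for $u$ from $s$ consists of a stake $\varphi$, a stopping time $T\le\infty$, and constants $\eta,c>0$ and $\tau_n\ge0$, such that on every play from $s$:
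\begin{enumerate}
\item[(S1)] $B(\varphi_{n+1})\le\varphi_n+\tau_n$ for all $n<T$;
\item[(S2)] $\varphi_0+\sum_n\tau_n<\eta$, and $\varphi_T\ge\eta$ if $T<\infty$;
\item[(S3)] if $T=\infty$, then $\sum_{k=m}^n(u(s_k)+\eta-w_k)\le c\,g(n)$ for all $m\le n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:shield}
For $i\in\{1,2\}$, there is no $g_i$-shield for $V_i$ from any state.
\end{lemma}
\begin{proof}
Suppose that there is one from $s$.
Put $u=V_i$ and $2\alpha=\eta-\varphi_0-\sum_n\tau_n>0$.
Choose $c'\ge c$ such that, from each state $s'$, Max has a strategy ensuring $\E Q_{i,c'}\ge u(s')-\alpha$.
Let Max follow the stake until $T$ and then switch to such a strategy.
Fix any strategy of Min.

Let $F_n=u(s_n)+\eta-\varphi_n$, stopped at $T$.
By (S1), $F_n+\sum_{k<n}\tau_k$ is a bounded submartingale.
So $F_n$ converges almost surely to some $F_\infty$ with $\E F_\infty\ge u(s)+2\alpha$.

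If $T<\infty$, prefix-independence and (S2) show that the conditional expectation of $Q_{i,c'}$ at time $T$ is at least $u(s_T)-\alpha\ge F_\infty-\alpha$.

If $T=\infty$, take $t<t'<F_\infty$.
From some round $m_0$ on, $u(s_k)+\eta\ge F_k\ge t'$.
By (S3), $\sum_{k=m}^n(t'-w_k)\le c\,g_i(n)$ for $m\ge m_0$.
On intervals starting before $m_0$, lowering $t'$ to $t$ eventually outweighs the first $m_0$ terms.
Thus $d_n(t)\le c\,g_i(n)$ for large $n$, which also forces $t\le1$.
Hence $Q_{i,c'}\ge F_\infty$.

Altogether $\Val(Q_{i,c'},s)\ge V_i(s)+\alpha$, contradicting the definition of $V_i$.
\end{proof}

The second kind of stake allows Min to force a prescribed segment while conceding little in terms of $u$.

\begin{definition}
Let $\mathcal G$ be a set of finite plays, called a \emph{goal}.
A \emph{$(\delta,r,L)$-raid} on $\mathcal G$ from $s$ consists of a stake $\varphi\le\delta$ and a stopping time $1\le T\le L$, such that on every play from $s$:
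\begin{enumerate}
\item[(R1)] $B(\varphi_{n+1})\ge\varphi_n$ for all $n<T$;
\item[(R2)] $\varphi_0\ge2r>0$, and $\varphi_T\le r$ unless the raid succeeds.
\end{enumerate}
The raid \emph{succeeds} if $s_T$ is a sink or the first $T$ rounds form an element of $\mathcal G$.

For an infinite set $I\subseteq\mathbb N$, the goals $\seq{\mathcal G_n}_{n\in I}$ are \emph{cheap} if the following holds for each fixed $\delta\in(0,\frac12]$.
For all large $n\in I$ there are $(\delta,r_n,L_n)$-raids on $\mathcal G_n$ from all non-sinks, and $L_n/r_n=o(n)$ along $I$.
\end{definition}

\begin{lemma}\label{lem:raid}
Let $\seq{\mathcal G_n}_{n\in I}$ be cheap and let $\eps\in(0,1]$.
From every state $s$, Min has a strategy with the following properties against all strategies of Max.
\begin{enumerate}
\item $\E\limsup_k u(s_k)\le u(s)+\eps$.
\item Almost surely, either a sink is reached, or there are infinitely many $n\in I$ for which a segment in $\mathcal G_n$ is completed by round $n$. These segments can be taken pairwise disjoint.
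\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge1$ let $\delta_j=\eps2^{-j}$.
Choose $n_j\in I$ with $n_{j+1}\ge2n_j$, together with $(\delta_j,r_j,L_j)$-raids on $\mathcal G_{n_j}$ satisfying $L_j/r_j\le2^{-j}n_j$.
In \emph{epoch} $j$, Min follows these raids one after another until one succeeds.

During epoch $j$ put $Z_k=u(s_k)-\varphi+\sum_{i\ge j}\delta_i$, where $\varphi$ is the current stake.
When one raid ends and another begins, we use the new stake.
Once a sink is reached, put $Z_k=u(s_k)$.
Then $Z_k\ge u(s_k)\ge0$ and $Z_0\le u(s)+\eps$.

By (R1), $Z$ does not increase in conditional expectation during a raid.
Restarting after a failure in epoch $j$ lowers it by at least $r_j$.
Passing to the next epoch does not raise it, since the old stake is at most $\delta_j$.
So $Z$ is a nonnegative supermartingale.
It converges almost surely, and the first claim follows.

The same facts bound the expected number of failures in epoch $j$ by $2/r_j$.
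The expected length of that epoch is therefore at most $3L_j/r_j\le3\cdot2^{-j}n_j$.
Since $2^{-j}n_j$ is nondecreasing, its expected ending time is at most $3j2^{-j}n_j$.
By Markov's inequality and the Borel--Cantelli lemma, almost surely epoch $j$ ends by round $n_j$ for all large $j$, unless a sink is reached.
\end{proof}

Let $\mathcal D(\eps,K)$ be the set of finite plays on which $\sum_k(u(s_k)+\eps-w_k)\ge K$.

\begin{corollary}\label{cor:upper}
If the goals $\seq{\mathcal D(\eps,2h_n)}_{n\in I}$ are cheap for every $\eps\in(0,1]$, then $\Val(P_\Gamma)\le u$.
\end{corollary}
\begin{proof}
Let Min use the strategy of Lemma~\ref{lem:raid}, and put $Y=\limsup_k u(s_k)$.
If a sink is reached, then $P_\Gamma=Y$.
Otherwise take $t>Y+\eps$.
Apart from finitely many exceptions, if the segment associated with $n$ ends at round $m\le n$, then $d_m(t)\ge2h_n\ge2h_m$.
Lemma~\ref{lem:deficit}(b) gives $P_\Gamma\le t$.
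Hence $\E P_\Gamma\le\E Y+\eps\le u(s)+2\eps$.
\end{proof}

Both main theorems are now proved by turning the absence of shields into the existence of raids.

\section{Games with Short Spans}

\begin{theorem}\label{thm:short}
If a schedule satisfies $\liminf h_n/\log\log n=0$, then on every SGA
\[
\Val(P_\Gamma)=V_1=\lim_{\gamma\uparrow1}(1-\gamma)\Val(P_\gamma).
\]
On turn-based SGAs it suffices that $\liminf h_n/\log n=0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:V}, only $\Val(P_\Gamma)\le V_1$ remains to be shown.
Put $u=V_1$.
Call a set $A\subseteq E_s$ \emph{forcing} if $B_s(\delta\one_A)>0$ for every $\delta>0$.
The set $E_s$ is forcing and the empty set is not.
Consider the following deterministic mean-payoff game.
At a state $s$, Min names a forcing set $A\subseteq E_s$.
Max then selects $e\in A$, receives $w(e)-u(s)$, and moves to $e^+$.

\medskip\noindent
\textit{Claim: this auxiliary game has value at most $0$ from every state.}

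Suppose that its value from $s$ is $\mu>0$, and fix an optimal positional strategy of Max by Theorem~\ref{thm:mp}.
Let $H$ be the set of all transitions that this strategy selects in response to some forcing set.
Min can steer the auxiliary game along any $H$-path.
So every $H$-cycle reachable from $s$ by an $H$-path has mean reward at least $\mu$.

No set $E_{s'}\setminus H$ is forcing, since Max's response to it would belong to $H$.
We may therefore choose $\eta\in(0,\mu]$ with $B_{s'}(\eta\one_{E_{s'}\setminus H})=0$ for all $s'$.
In the original arena, let $T$ be the time at which the first transition outside $H$ has been completed.
Put $\varphi_n=0$ for $n<T$, $\varphi_T=\eta$, and $\tau_n=0$.
Then (S1) and (S2) hold.
Every finite path decomposes into cycles and fewer than $|S|$ further transitions, so (S3) holds with $g=g_1$ and $c=2|S|$.
This contradicts Lemma~\ref{lem:shield} and proves the claim.

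\medskip
An optimal positional strategy of Min thus gives forcing sets $A_s$ such that every cycle in $A=\bigcup_sA_s$ has nonpositive reward.
On any $A$-path of length $L$,
\[
\sum_k(u(s_k)+\eps-w_k)\ge\eps L-|S|.
\]
For $L=\lceil(K+|S|)/\eps\rceil$, all these paths belong to $\mathcal D(\eps,K)$.

By semialgebraicity, there is an $M\ge2$ with $B_s(z\one_{A_s})\ge z^M$ for all $s$ and all $z\in(0,\frac12]$.
Put $z_0=\delta$ and $z_{j+1}=z_j^M$.
Let $\varphi_k=z_{L-k}$ as long as all transitions have been in $A$.
Stop after $L$ rounds, or with stake $0$ at the first transition outside $A$.
This is a $(\delta,r,L)$-raid on $\mathcal D(\eps,K)$ with $r=z_L/2$.
For fixed $\eps$ and $\delta$, we have $L=O(K)$ and $\log\log(1/r)=O(K)$.

Choose $I$ along which $h_n=o(\log\log n)$, and take $K=2h_n$.
Then $L/r=n^{o(1)}$ along $I$, so Corollary~\ref{cor:upper} applies.

On a turn-based arena, $z\mapsto B_s(z\one_{A_s})$ is a maximum or a minimum of finitely many affine functions.
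It vanishes at $0$ and is positive afterwards, so it is at least $\kappa z$ on $(0,\frac12]$ for some $\kappa\in(0,1)$.
We can then take $z_{j+1}=\kappa z_j$.
This gives $\log(1/r)=O(K)$, and it suffices that $h_n=o(\log n)$ along $I$.
\end{proof}

\section{Games with Intermediate Spans}

\begin{theorem}\label{thm:mid}
Consider an SGA with $N\ge1$ states that are not sinks.
If a schedule satisfies
\[
\lim_{n\to\infty}\frac{h_n}{\log\log n}=\infty
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{h_n}{(\log n)^{1/N}}=0,
\]
then $\Val(P_\Gamma)=V_2$.
\end{theorem}

The previous proof asked only whether a bonus has positive worth.
Here we keep track of its order of magnitude, using the following lemma.

\begin{lemma}\label{lem:trop}
Let $u$ be harmonic.
There are a constant $C\ge1$ and functions $\Psi_s:[0,\infty)^{E_s}\to[0,\infty)$ such that
\[
\big|-\log B_s(\exp(-x))-\Psi_s(x)\big|\le C
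\qquad\text{whenever }\min x\ge C.
\]
Each $\Psi_s$ is nondecreasing, positively homogeneous and $C$-Lipschitz.
Its domain is covered by finitely many closed polyhedral cones on each of which it is linear.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Again only the upper bound is needed.
Put $u=V_2$, and let $S_0$ be the set of non-sinks.
Fix $\eps\in(0,\frac14]$, and for $e\in E_s$ put $c_e=w(e)-u(s)-\eps\in[-2,1]$.
We extend vectors $\xi\in[0,\infty)^{S_0}$ by zero on the sinks.
For $\beta\in(0,\frac14]$ define
\[
(\Theta_\beta\xi)(s)=\Psi_s\Big(\big((1+\beta c_e)\,\xi(e^+)\big)_{e\in E_s}\Big),
\qquad s\in S_0.
\]
The map $\Theta_\beta$ is continuous, nondecreasing and positively homogeneous.

\medskip\noindent
\textit{Claim 1: no nonzero $\xi\ge0$ satisfies $\Theta_\beta\xi\ge\xi$.}

We build a $g_2$-shield from such a vector.
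Let $Y$ be its support, scale it so that $\xi\ge1$ on $Y$, and start at a state of $Y$.
For a large integer $n_0$, define
\[
\Lambda_0=2\log n_0,
\qquad
\Lambda_{n+1}=\min\big\{(1+\beta(c_e+\eps/2))\Lambda_n,\ 2\log(n+1+n_0)\big\},
\]
where $e$ is the transition of round $n$.
Put
\[
\varphi_n=\exp(-C-\Lambda_n\xi(s_n)),
\qquad
\kappa=\beta\eps/4,
\qquad
\Lambda_*=2C/\kappa .
\]
Let $T$ be the first $n$ with $s_n\notin Y$ or $\Lambda_n<\Lambda_*$.

Let $n<T$, and first ignore the second term of the minimum.
Since $1+\beta(c_e+\eps/2)\ge(1+\kappa)(1+\beta c_e)$, Lemma~\ref{lem:trop} gives
\[
-\log B(\varphi_{n+1})
\ge(1+\kappa)\Lambda_n(\Theta_\beta\xi)(s_n)-C
\ge\Lambda_n\xi(s_n)+C
=-\log\varphi_n .
\]
Restoring that term leaves $\varphi_{n+1}$ unchanged if $s_{n+1}\notin Y$.
Otherwise it raises $\varphi_{n+1}$ by at most $\tau_n=(n+1+n_0)^{-2}$.
So (S1) holds.

Put $\eta=\min\{\eps/2,\exp(-C-\Lambda_*\|\xi\|)\}$.
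Then $\varphi_T\ge\eta$ when $T<\infty$.
As $\varphi_0\le n_0^{-2}$ and $\eta$ does not depend on $n_0$, condition (S2) holds for large $n_0$.

Finally, $\log\Lambda_{k+1}\le\log\Lambda_k+\beta(w_k-u(s_k)-\eps/2)$.
If $T=\infty$, summing gives
\[
\beta\sum_{k=m}^n(u(s_k)+\eta-w_k)
\le\log\frac{\Lambda_m}{\Lambda_{n+1}}
\le\log\frac{2\log(n+n_0)}{\Lambda_*}
=O(g_2(n)).
\]
This is (S3), and we have contradicted Lemma~\ref{lem:shield}.

\medskip\noindent
\textit{Claim 2: there are vectors $\xi_\beta$ with $\xi_\beta\ge1$ on $S_0$, $\Theta_\beta\xi_\beta\le\xi_\beta$, and $\|\xi_\beta\|=O(\beta^{1-N})$ as $\beta\downarrow0$.}

The sequence in $\R^{S_0}$ given by $\xi^{(0)}=\one$ and $\xi^{(j+1)}=\max\{\one,\Theta_\beta\xi^{(j)}\}$ is nondecreasing.
In particular, $\xi^{(j)}\le\max\{\one,\Theta_\beta\xi^{(j)}\}$.
If it were unbounded, a limit point of $\xi^{(j)}/\|\xi^{(j)}\|$ would contradict Claim~1.
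So it converges, and its limit belongs to
\[
X_\beta=\{\xi\in\R^{S_0}:\xi\ge\one,\ \Theta_\beta\xi\le\xi\}.
\]

Choosing one cone of linearity for each $\Psi_s$ expresses $X_\beta$ as a finite union of polyhedra.
Each is defined by the constraints $\xi(s)\ge1$ and by homogeneous linear inequalities whose coefficients are affine in $\beta$.
As functions of $\beta$, these inequalities come from a fixed finite list.
One of the polyhedra is nonempty.
It contains no line, so it has a vertex $\xi_\beta$.

This vertex is the unique solution of $N$ tight constraints.
Since $\xi_\beta\ne0$, at least one of them has the form $\xi(s)=1$.
The determinant of the system is therefore a nonzero polynomial in $\beta$ of degree at most $N-1$, taken from a finite list.
For small $\beta$ its absolute value is at least a positive constant times $\beta^{N-1}$.
All entries of the system are bounded, so Cramer's rule proves the claim.

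\medskip\noindent
\textit{Claim 3: for fixed $\delta$ and all large $K$, there are $(\delta,r,K^2)$-raids on $\mathcal D(4\eps,K)$ from all non-sinks, with $\log(1/r)=O(K^N)$.}

Take $\beta=1/K$ and $\xi=\xi_\beta$.
Put $C'=\max\{C,\log(1/\delta)\}$ and $C''=3(CC'+C)/\eps$.
Define
\[
D_n=\sum_{k<n}(u(s_k)+4\eps-w_k),
\qquad
\Lambda_n=C''K\exp\big(\beta(\eps n-D_n)\big),
\qquad
\varphi_n=\exp(-C'-\Lambda_n\xi(s_n)).
\]
Then $\varphi_n\le\delta$.
Let $T$ be the first $n$ such that $s_n$ is a sink, $D_n\ge K$, or $n=\lfloor K^2\rfloor$.

If $e$ is the transition of round $n$ and $K$ is large, then
\[
\Lambda_{n+1}/\Lambda_n=\exp(\beta(c_e-2\eps))\le(1-\beta\eps)(1+\beta c_e),
\]
because the right side exceeds the left by $\beta\eps+O(\beta^2)$.
For $n<T$ we have $\Lambda_n\ge C''K/3$ and $\xi(s_n)\ge1$, so $\beta\eps\Lambda_n\xi(s_n)\ge CC'+C$.
Lemma~\ref{lem:trop} and Claim~2 now yield
\[
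-\log B(\varphi_{n+1})
\le(1-\beta\eps)\Lambda_n(\Theta_\beta\xi)(s_n)+CC'+C
\le\Lambda_n\xi(s_n)
\le-\log\varphi_n .
\]
This is (R1).

Put $r=\frac12\exp(-C'-C''K\|\xi\|)$.
Then $\varphi_0\ge2r$, and $\log(1/r)=O(K^N)$ by Claim~2.
If the raid fails, then $T=\lfloor K^2\rfloor$, $D_T<K$ and $\xi(s_T)\ge1$.
Since $\|\xi\|$ is polynomially bounded in $K$, for large $K$ we get
\[
\Lambda_T\ge C''K\exp(\eps K-2)\ge C''K\|\xi\|+1.
\]
Hence $\varphi_T\le r$, which proves (R2) and the claim.

\medskip
Choose $I$ along which $h_n^N=o(\log n)$, and take $K=2h_n$.
Then $K^2/r=n^{o(1)}$ along $I$.
As $\eps$ was arbitrary, Corollary~\ref{cor:upper} gives $\Val(P_\Gamma)\le V_2$.
\end{proof}

\section{Games with Critical Spans}

\begin{definition}[Calling Games]
For an integer $N\ge2$, the arena $G_N$ has states $q_1,\dots,q_N$ and a sink $\top$ of weight $1$.
At $q_i$ with $i\ge2$, Min shows a bit while Max waits or calls.
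\begin{itemize}
\item If Max waits, the weight is the bit and the state stays the same.
\item If Max calls and the bit is $0$, the weight is $1$ and the state becomes $\top$.
\item If Max calls and the bit is $1$, the weight is $0$ and the state becomes $q_{i-1}$.
\end{itemize}
At the penalty box $q_1$ there are no choices, the weight is $0$, and the state stays the same.
At the end of every round that does not lead to $\top$, the state is replaced by $q_N$ with probability $\frac12$.

The arena $G_\infty$ is the game tabulated in the introduction.
It has one non-sink, which a wrong call leaves unchanged.
\end{definition}

\begin{theorem}\label{thm:call}
Put $\ell_N(n)=(N!\log_2n)^{1/N}$ for $2\le N<\infty$, and $\ell_\infty(n)=\log_2\log n$.
For every schedule, every $N\in\{2,3,\dots,\infty\}$ and every non-sink $s$ of $G_N$,
\[
\Val(P_\Gamma,s)=\liminf_{n\to\infty}\gamma_n^{\,\ell_N(n)}
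=\exp\Big(-\limsup_{n\to\infty}\frac{\ell_N(n)}{h_n}\Big).
\]
\end{theorem}
\begin{proof}
The last two expressions agree because $h_n\log\gamma_n\to-1$.
Call their common value $v$, write $\ell=\ell_N$, and fix $\lambda\in(0,1)$.
In $G_\infty$, the indices $i$, $i-1$ and $N$ below all refer to the single non-sink, and the case of $q_1$ does not occur.

\medskip\noindent
\textit{Upper bound.}
Let $u$ be $1$ at $\top$ and $0$ elsewhere.
This vector is harmonic.
We construct a raid whose goal is a run of $L$ zeros.
Define
\[
z_0(i)=\delta,
\qquad
z_j(1)=\frac{z_{j-1}(1)}2,
\qquad
z_j(i)=\frac{z_{j-1}(i)\,z_{j-1}(i-1)}{16}\quad(i\ge2).
\]
Let the stake be $z_j(i)$ when the state is $q_i$ and $j$ more zeros are needed.
At the first weight $1$, stop with stake $0$.

Condition (R1) is immediate at $q_1$.
At another state $q_i$, let Min show $0$ with probability $y=z_{j-1}(i-1)/8$.
Consider the expected next stake minus the expected increase of $u$.
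If Max waits, this is at least $y\,z_{j-1}(i)/2=z_j(i)$.
If Max calls, it is at least $4y(1-y)-y\ge y\ge z_j(i)$.
So we have a $(\delta,r,L)$-raid with $r=\frac12\min_iz_L(i)$.

For finite $N$, induction on $i$ gives $\log_2(1/z_j(i))\sim j^i/i!$ as $j\to\infty$.
In $G_\infty$ we have $\log(1/z_j)=O(2^j)$.
With $L=\lfloor\lambda\ell(n)\rfloor$, the ratio $L/r$ is therefore $n^{\lambda^N+o(1)}$ in the first case and $n^{o(1)}$ in the second.
Thus these goals are cheap.

Apply Lemma~\ref{lem:raid} with a set $I$ along which $\gamma_n^{\ell(n)}\to v$.
The sink is reached with probability at most $\eps$.
If a run of $L=\lfloor\lambda\ell(n)\rfloor$ zeros ends at round $m\le n$, then
\[
(1-\gamma_m)P^m_{\gamma_m}\le\gamma_m^L\le\gamma_n^{\lambda\ell(n)-1}.
\]
Hence $P_\Gamma\le v^\lambda$ on almost every play that avoids $\top$.
Letting $\eps\downarrow0$ and $\lambda\uparrow1$ gives $\Val(P_\Gamma,s)\le v$.

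\medskip\noindent
\textit{Lower bound.}
For real $j\ge0$, put $f_i(j)=2^{-(\lambda j)^i/i!}$ if $N$ is finite, and $f_i(j)=\exp(-2^{\lambda j})$ if $N=\infty$.
Let $\theta=(1-\lambda)/\lambda$.
Comparing exponents shows that, as $j\to\infty$,
\begin{equation}\label{eq:f}
\begin{aligned}
f_i(j-1)f_{i-1}(j-1)&=o(f_i(j))&&(i\ge2),\\
f_{i+1}(j-1)&=o(f_i(j))&&(i<N<\infty),\\
f_N(j+\theta)&=o(f_N(j)).
\end{aligned}
\end{equation}
Fix a large $j_0$.
Put $\eta=f_N(j_0)$, and choose $J\ge j_0$ with $f_i(J)\le\eta/2$ for all $i$.
Let $J_n=\max\{J,\ell(n+3)/\lambda^2\}$ and $\tau_n=f_N(J_{n+1})$.
Then $\sum_n\tau_n<\infty$.

Max keeps a \emph{credit} $j$, initially $J_0$.
At $q_i$ with $i\ge2$, Max calls with probability $f_i(j-1)$.
After round $n$ the credit becomes
\[
j'=\min\{j+(w_n-\lambda)/\lambda,\ J_{n+1}\}.
\]
If $j'<j_0$, the credit is then \emph{reset} to $J_{n+1}$.

Let $X_n$ be $1$ at $\top$, and $-f_i(j)$ at $q_i$ with credit $j$.
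We check that, before a possible reset, the conditional expectation of $-X_{n+1}$ is at most $f_i(j)+\tau_n$.
Each case uses \eqref{eq:f} and the fact that $j\ge j_0$ is large.
\begin{itemize}
\item At $q_1$ it is $\frac12(f_1(j-1)+f_N(j-1))=(2^{\lambda-1}+o(1))f_1(j)$.
\item If Min shows $0$, it is at most $f_i(j-1)$ minus the probability of a call, which is $0$.
\item If Min shows $1$, it is at most
\[
f_i(j-1)f_{i-1}(j-1)+\tfrac12\big(f_i(j')+f_N(j')\big),
\qquad j'=\min\{j+\theta,J_{n+1}\}\ge j.
\]
The first term is $o(f_i(j))$.
The second is at most $(\frac12+o(1))f_i(j)$ if $i<N$, and at most $f_N(j+\theta)+\tau_n$ if $i=N$.
\end{itemize}

Every reset raises $X$ by at least $\eta/2$.
Since $|X_n|\le1$ and $\sum_n\tau_n<\infty$, the expected number of resets is finite against every strategy of Min.
If $\top$ is reached, then $P_\Gamma=1$.
Otherwise, after the last reset, the credit rule gives $\sum_{k=m}^n(\lambda-w_k)\le\lambda J_n$.
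Thus $d_n(\lambda)\le\lambda J_n+O(1)$ almost surely.
If $v>0$, Lemma~\ref{lem:deficit}(a) gives $P_\Gamma\ge\lambda v^{1/\lambda^2}$, and we let $\lambda\uparrow1$.
If $v=0$, there is nothing to prove.
\end{proof}

\begin{corollary}[Exact Thresholds]\label{cor:sharp}
Fix a schedule $\Gamma$ and an integer $N\ge1$.
\begin{enumerate}
\item $\Val(P_\Gamma)=V_1$ on all SGAs if and only if $\liminf h_n/\log\log n=0$.
\item $\Val(P_\Gamma)=V_1$ on all turn-based SGAs if and only if $\liminf h_n/\log n=0$.
\item $\Val(P_\Gamma)=V_2$ on all SGAs with at most $N$ non-sinks if and only if $h_n/\log\log n\to\infty$ and $\liminf h_n/(\log n)^{1/N}=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:short} and~\ref{thm:mid} give sufficiency.

Apply these theorems and Theorem~\ref{thm:call} to the spans $\sqrt{g_2(n)}$ and $g_2(n)^2$.
At non-sinks, we obtain $V_1=0$ and $V_2=1$ in $G_\infty$, and $V_2=0$ in $G_N$ for $2\le N<\infty$.
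Theorem~\ref{thm:call} then gives necessity in (1), necessity of the first condition in (3), and necessity of the second when $N\ge2$.

For (2), take the two-state Markov chain that emits independent fair bits.
It has $V_1=0$.
By Hoeffding's inequality, the sum of $\frac14-w_k$ over $m$ such bits exceeds $y>0$ with probability at most $\exp(-2(y+m/4)^2/m)\le\exp(-2y)$.
A union bound and the Borel--Cantelli lemma give $d_n(\frac14)\le2\log n+O(1)$ almost surely.
If $\liminf h_n/\log n>0$, the value of $P_\Gamma$ is therefore positive by Lemma~\ref{lem:deficit}(a).

For the second condition in (3) with $N=1$, take repeated matching pennies with weights $0$ and $1$.
Either player can make the weights independent fair bits, so for every schedule the value equals that of the Markov chain.
It is thus $0$ exactly when $\liminf h_n/\log n=0$.
In particular $V_2=0$, and necessity follows.
\end{proof}

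\section{Conclusion}

The closest earlier result that we know is the Erd\H{o}s--R\'enyi law~\cite{ER}, which identifies $\log n$ as the critical window length for averages of independent variables.
Theorem~\ref{thm:short} shows that turn-based control creates no smaller critical scale.
Concurrent play creates infinitely many, and Theorem~\ref{thm:mid} shows that the scale $(\log n)^{1/N}$ requires $N$ non-sinks.

Window objectives on graphs and turn-based stochastic arenas~\cite{CDRR,DGG}, like those of~\cite{DT}, use windows of fixed or bounded length.
Mertens and Neyman~\cite{MN} treat averages over the whole past.
Ziliotto~\cite{Ziliotto} studies values under general weight sequences, where the payoff is a single weighted sum and not a pathwise limit inferior.
Hansen, Ibsen-Jensen and Neyman~\cite{HIN} show that $O(\log n)$ public memory states suffice for near-optimal mean-payoff play.
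Their bound concerns the memory of a player, whereas the span here is part of the payoff.

Several of our tools have precedents.
Adjusting a small probability with a counter is the idea of Blackwell and Ferguson~\cite{BF}, developed in~\cite{MN,HIN}.
The calling games are variants of the Big Match, and a game of the same kind as $G_\infty$ appears in the analysis of mean payoff by Chatterjee and Ibsen-Jensen~\cite{CI}.
Perturbing a value vector goes back to Everett~\cite{Everett}, and improving it through an auxiliary turn-based game is used for safety objectives in~\cite{CdAH}.
The repeated powers in Theorem~\ref{thm:short} parallel the doubly exponential patience found by Hansen, Kouck\'y and Miltersen~\cite{HKM}.
Lemma~\ref{lem:trop} is an elementary version, for monotone functions, of the logarithmic limit of a semialgebraic set~\cite{Alessandrini}.
The existence part of Claim~2 is a nonlinear Collatz--Wielandt argument~\cite{Nussbaum}.

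Two questions remain open.
We have no formula for the value of a general arena when $h_n$ is a constant multiple of $\log\log n$.
We also have no classification of the scales between $(\log n)^{1/N}$ and $\log n$ at which the value of an arena with $N$ non-sinks can change.

\begin{thebibliography}{99}

\bibitem{Alessandrini}
D.~Alessandrini.
Logarithmic limit sets of real semi-algebraic sets.
\emph{Advances in Geometry}, 13:155--190, 2013.

\bibitem{BF}
D.~Blackwell and T.~S. Ferguson.
The Big Match.
\emph{Annals of Mathematical Statistics}, 39:159--163, 1968.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{CdAH}
K.~Chatterjee, L.~de~Alfaro, and T.~A. Henzinger.
Termination criteria for solving concurrent safety and reachability games.
In \emph{SODA}, 2009.

\bibitem{CDRR}
K.~Chatterjee, L.~Doyen, M.~Randour, and J.-F. Raskin.
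Looking at mean-payoff and total-payoff through windows.
\emph{Information and Computation}, 242:25--52, 2015.

\bibitem{CI}
K.~Chatterjee and R.~Ibsen-Jensen.
Qualitative analysis of concurrent mean-payoff games.
\emph{Information and Computation}, 242:2--24, 2015.

\bibitem{DT}
T.~Dohmen and A.~Trivedi.
Discounting the past.
arXiv:2102.06985, 2021.

\bibitem{DGG}
L.~Doyen, P.~Gaba, and S.~Guha.
Stochastic window mean-payoff games.
arXiv:2304.11563, 2023.

\bibitem{EM}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8:109--113, 1979.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On a new law of large numbers.
\emph{Journal d'Analyse Math\'ematique}, 23:103--111, 1970.

\bibitem{Everett}
H.~Everett.
Recursive games.
In \emph{Contributions to the Theory of Games III}, pages 47--78. Princeton University Press, 1957.

\bibitem{HIN}
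K.~A. Hansen, R.~Ibsen-Jensen, and A.~Neyman.
Stochastic games with limited public memory.
arXiv:2505.02623, 2025.

\bibitem{HKM}
K.~A. Hansen, M.~Kouck\'y, and P.~B. Miltersen.
Winning concurrent reachability games requires doubly-exponential patience.
In \emph{LICS}, 2009.

\bibitem{LL}
T.~M. Liggett and S.~A. Lippman.
Stochastic games with perfect information and time average payoff.
\emph{SIAM Review}, 11:604--607, 1969.

\bibitem{MS}
A.~Maitra and W.~Sudderth.
Finitely additive stochastic games with Borel measurable payoffs.
\emph{International Journal of Game Theory}, 27:257--267, 1998.

\bibitem{Martin}
D.~A. Martin.
The determinacy of Blackwell games.
\emph{Journal of Symbolic Logic}, 63:1565--1581, 1998.

\bibitem{MN}
J.-F. Mertens and A.~Neyman.
Stochastic games.
\emph{International Journal of Game Theory}, 10:53--66, 1981.

\bibitem{Nussbaum}
R.~D. Nussbaum.
Convexity and log convexity for the spectral radius.
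\emph{Linear Algebra and its Applications}, 73:59--122, 1986.

\bibitem{Ziliotto}
B.~Ziliotto.
General limit value in zero-sum stochastic games.
\emph{International Journal of Game Theory}, 45:353--374, 2016.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:deficit}}\label{app:deficit}

\paragraph{Part (a).}
Let $\sigma_m$ be the sum of the last $m$ terms of $x_0,\dots,x_n$.
Summation by parts gives
\[
P^n_\gamma(x)=\sum_{m=1}^{n}(\gamma^{m-1}-\gamma^m)\sigma_m+\gamma^n\sigma_{n+1},
\]
and all coefficients are nonnegative.
With $m_0=\lceil d_n(t)/t\rceil\le n+1$, we have $\sigma_m\ge t\max\{m-m_0,0\}$.
These lower bounds are the corresponding sums for the sequence whose last $m_0$ terms are $0$ and whose other terms are $t$.
Hence $P^n_\gamma(x)\ge t\sum_{i=m_0}^n\gamma^i$, which is the stated inequality.
The consequence for schedules follows from $h_n\log\gamma_n\to-1$ and $\gamma_n^{n+1}\to0$.

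\paragraph{Part (b).}
Choose $t'$ with $t<t'<P_\Gamma(x)$.
There is an $n_0$ such that
\[
R_j=\sum_{k=0}^j\gamma_j^{j-k}(x_k-t')\ge0\qquad\text{for all }j\ge n_0.
\]
Fix $n_0\le m\le n$.
Define $\alpha_n,\alpha_{n-1},\dots,\alpha_m$ in this order by
\[
\sum_{j=k}^n\alpha_j\gamma_j^{j-k}=1\qquad(m\le k\le n).
\]
By downward induction these numbers are nonnegative.
Indeed, $\alpha_n=1$, and for $k<n$ we have $\sum_{j>k}\alpha_j\gamma_j^{j-k}\le\sum_{j>k}\alpha_j\gamma_j^{j-k-1}=1$.
For $k<m$, monotonicity of $\Gamma$ gives $0\le\sum_{j=m}^n\alpha_j\gamma_j^{j-k}\le\gamma_n^{m-k}$.
Therefore
\[
0\le\sum_{j=m}^n\alpha_jR_j
\le\sum_{k=m}^n(x_k-t')+\sum_{k<m}\gamma_n^{m-k}
\le\sum_{k=m}^n(x_k-t')+h_n .
\]
This bounds the deficit relative to $t'$, and hence to $t$, on every interval that starts at or after $n_0$.
For $m<n_0$ it gives
\[
\sum_{k=m}^n(t-x_k)\le n_0+h_n-(t'-t)(n-n_0),
\]
which is at most $h_n$ for large $n$.\qed

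\section{Proof of Lemma~\ref{lem:trop}}\label{app:trop}

It suffices to treat one state $s$.
For $x\in\R^{E_s}$ put $\psi(x)=-\log B_s(\exp(-x))$.
This function is nondecreasing, and $\min x\le\psi(x)\le\max x$.
Let $\Omega=\{(x,y):y\le\psi(x)\}$.
Since $B_s$ is semialgebraic, membership in $\Omega$ is determined by the signs of finitely many nonzero polynomials in the variables $\exp(-x_e)$ and $\exp(-y)$.

The logarithm of the ratio of two distinct monomials in these variables is a nonzero linear form in $(x,y)$.
Take all such forms that arise from our polynomials.
Their zero sets cut the space into finitely many open polyhedral cones, which we call chambers.
Call a point \emph{deep} if all these forms have absolute value at least $R$ there.
For large $R$, each polynomial has a single term that determines its sign at all deep points of a given chamber.
So the deep points of a chamber are either all in $\Omega$ or all outside it.
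Let $\Omega_0$ be the union of the closures of the chambers of the first kind.

Choose one deep point in each chamber, and let $C_0$ bound the norms of the chosen points.
Adding the chosen point to any point in the closure of its chamber gives a deep point of that chamber.
By monotonicity of $\psi$,
\begin{align*}
(x,y)\in\Omega_0&\ \Longrightarrow\ y\le\psi(x+C_0)+C_0,\\
(x,y)\notin\Omega_0&\ \Longrightarrow\ y>\psi(x-C_0)-C_0.
\end{align*}
On the open positive orthant we may therefore define $\Psi_s(x)=\max\{y:(x,y)\in\Omega_0\}$, and it satisfies
\begin{equation}\label{eq:sandwich}
\psi(x-C_0)-C_0\le\Psi_s(x)\le\psi(x+C_0)+C_0 .
\end{equation}

Because $\Omega_0$ is a finite union of polyhedral cones, $\Psi_s$ is positively homogeneous.
For the same reason, its domain splits into finitely many relatively open polyhedral cones on each of which it is linear.
Applying \eqref{eq:sandwich} to $\Lambda x$ and letting $\Lambda\to\infty$ shows that $\Psi_s(x)\ge\min x>0$.

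Let $x\le x'$ be in the open orthant, and let $\kappa>1$.
For large $\Lambda$ we have $\Lambda x+C_0\le\Lambda\kappa x'-C_0$, so \eqref{eq:sandwich} gives $\Psi_s(\Lambda x)\le\Psi_s(\Lambda\kappa x')+2C_0$.
Divide by $\Lambda$, let $\Lambda\to\infty$, and let $\kappa\downarrow1$.
This shows that $\Psi_s$ is nondecreasing.

A nondecreasing positively homogeneous function is continuous on the open orthant.
Since $\Psi_s$ also has finitely many linear pieces, it is Lipschitz there.
Extend it continuously to the closed orthant.
The extension keeps all these properties and is linear on the closures of the pieces.

Finally, when $\min x>C_0$, inequality \eqref{eq:sandwich} gives
\[
\Psi_s(x-C_0)-C_0\le\psi(x)\le\Psi_s(x+C_0)+C_0.
\]
By the Lipschitz property, $|\psi(x)-\Psi_s(x)|$ is bounded on this set.
Any sufficiently large $C$ satisfies the lemma.\qed

\end{document}
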